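\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[defn]{Remark}
\newtheorem{exa}[defn]{Example}
\numberwithin{equation}{section}
\newcommand\E{\mathbb{E}}
\newcommand\Pp{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathcal{F}}
\newcommand\G{\mathcal{G}}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\textbf{Memory Created by Dimension: Critical Exponents for Simultaneous Inference on Non-Gaussian VAR Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stable vector autoregressive (VAR) model forgets its past geometrically fast, so its bounded Lipschitz statistics might be expected to behave like those of independent data. We show that this fails in ultra-high dimension under heavy tails: a $p$-dimensional contractive model can have a memory of length $\log p$, even with i.i.d.\ Student innovations. We determine the cost exactly for statistics that are Lipschitz in the maximum norm. With $n$ observations and $p=\exp(n^b)$, their means can be estimated for $b<1/2$, and by no method for $b>1/2$. Under a non-degenerate covariance, the critical exponent of Gaussian approximation is $1/5$ for sample means and $1/4$ for martingale scores. For independent data these three exponents are $1$, $1/3$ and $1/3$. We then prove that a weight which decays with the maximum norm of the state removes the loss. In particular, the critical exponent for the weighted score of Liu and Zhang's de-biased estimator is $1/3$. The tools include a Bernstein-type inequality with the optimal dependence on the dimension and the spectral decay index, and a high-dimensional Anscombe lemma.
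\end{abstract}

\section{Introduction}
Vector autoregressions are often fitted with many more variables than observations. Regularized estimators of the transition matrix were analyzed under Gaussian noise in \cite{BM,HLL}. For heavy-tailed noise, Liu and Zhang \cite{LZa} combined bounded transformations of the data with a dimension-free Bernstein inequality, which applies to functions that are Lipschitz in a weighted $\ell_1$ norm. In \cite{LZ} they turned to simultaneous inference, using a de-biased estimator built from a bounded score and the weight $w(x)=\min\{1,T^3/|x|_\infty^3\}$. This weight is Lipschitz only in the maximum norm, and the Bernstein inequality that they prove for such functions has a factor $(\log p)^2$ in its variance term. Their Gaussian approximation covers $p=\exp(n^b)$ for $b<1/7$.

Gaussian approximation of high-dimensional maxima goes back to \cite{CCK13}. For bounded independent vectors with non-degenerate covariance the critical exponent is $b=1/3$ \cite{FK,CCK23}, and restrictions on the covariance have recently been removed \cite{CCKK,LM}. Dependent data are treated in \cite{ZW,CCW}, and rates close to $n^{-1/2}$ are known under $m$-dependence \cite{BKR}, for martingales \cite{SS} and under physical dependence \cite{PD}. In these works the strength of the dependence is an input. For a nonlinear statistic of a VAR model it is not known in advance, and it may grow with $p$ although the contraction rate is fixed.

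In this paper we ask whether the extra factors of $\log p$ in \cite{LZ} are real, and which exponents $b$ can be attained. The table gives the answers, that is, the value of $b$ at which each property first fails for some model in the class. A statistic is \emph{localized} if it decays with $|x|_\infty$, as those weighted by $w$ do.
\begin{center}
\begin{tabular}{lccc}
\hline
 & Consistent & \multicolumn{2}{c}{Gaussian approximation}\\
 & estimation & scores & sample means\\
\hline
Independent data (known) & $1$ & $1/3$ & $1/3$\\
VAR, Lipschitz statistics & $1/2$ & $1/4$ & $1/5$\\
VAR, localized statistics & $1$ & $1/3$ & not treated\\
\hline
\end{tabular}
\end{center}
To our knowledge the last two rows are new. They rest on three observations. (i) Among $p$ heavy-tailed coordinates there are shocks of size $p^c$. Such a shock survives order $\log p$ contractions, and a Lipschitz function can read it throughout this time. (ii) The resulting memory multiplies the skewness of a mean by $\log p$, but that of a martingale score only by $\sqrt{\log p}$. (iii) A localized statistic is switched off while a large shock survives. All its coordinates then feel the long memory through one common random clock, which costs much less.

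Section \ref{main} states the main results. Section \ref{est} contains the Bernstein inequality and the random clock, and Section \ref{GA} the tools for Gaussian approximation. Section \ref{ex} constructs the extremal models. All proofs are in the appendix.

We write $|x|_\infty$ for the maximum norm of a vector. For a matrix, $\|A\|_\infty$, $\|A\|_1$ and $\|A\|_{\max}$ are the largest absolute row sum, column sum and entry. Let $\varrho(U,V)=\sup_R|\Pp(U\in R)-\Pp(V\in R)|$, where $R$ ranges over rectangles. Let $\varrho_\infty(U,V)\le\varrho(U,V)$ be the Kolmogorov distance between $|U|_\infty$ and $|V|_\infty$. The standard normal density and tail are $\phi$ and $\bar\Phi$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on quantities that are declared fixed.

\section{Main Results}\label{main}
\subsection{Vector autoregressive model}
We observe $X_0,\dots,X_n$ from the stationary process
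\[
X_t=AX_{t-1}+\eps_t=\sum_{k\ge0}A^k\eps_{t-k}\in\R^p .
\]
The $\eps_t$ are i.i.d.\ and centered, with $\E\eps_{tj}^2\le1$, and their coordinates may be dependent. Put $\F_t=\sigma(\eps_s:s\le t)$. We assume that, for some $\gamma,\tau\ge1$,
\begin{equation}\label{decay}
\|A^k\|_\infty\le\gamma e^{-k/\tau},\qquad k\ge0 .
\end{equation}
If $\tau$ is the spectral decay index of \cite{LZ} at level $e^{-1}$, then \eqref{decay} holds with $\gamma=e\max_{k<\tau}\|A^k\|_\infty$. We consider $d$ statistics at once. Except in Theorem \ref{bern}, we assume
\[
3\le n\le p,\qquad 3\le d\le p^2,\qquad \gamma\le n .
\]

\subsection{Means, scores and localization}
\begin{defn}
Let $\G$ be the class of functions $G:\R^p\to[-1,1]$ with $|G(x)-G(y)|\le|x-y|_\infty$. We call $G\in\G$ \emph{localized} if $|G(x)|\le n/|x|_\infty$ for all $x\ne0$. For $G_j\in\G$ and measurable $h_j:\R^p\to[-1,1]$, put
\[
\xi_t=\big(h_j(\eps_t)G_j(X_{t-1})\big)_{j\le d},\qquad W=\frac1{\sqrt n}\sum_{t=1}^n(\xi_t-\E\xi_t).
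\]
We call $W$ a \emph{mean} if all $h_j\equiv1$, a \emph{score} if all $\E h_j(\eps_0)=0$, and localized if all $G_j$ are.
\end{defn}

\begin{exa}\label{LZex}
Let $\eps_t$ be symmetric, and let $\psi$ be odd and bounded with a bounded derivative. Put $\mu_k=\E\psi'(\eps_{0k})$, $\Sigma_x=\E[X_0X_0^\top w(X_0)]$ and $\Omega_x=\Sigma_x^{-1}$. Up to sign, the leading term of the de-biased estimator in \cite{LZ} is
\begin{equation}\label{LZscore}
W^{w}=\Big(\frac1{\sqrt n}\sum_{t=1}^n\frac{\psi(\eps_{tk})}{\mu_k}(\Omega_xX_{t-1})_j\,w(X_{t-1})\Big)_{k,j\le p}.
\end{equation}
For $1\le T\le n$, the functions $(\Omega_xx)_jw(x)/(4T\|\Omega_x\|_\infty)$ and $x_jx_kw(x)/(5T^2)$ are localized members of $\G$. So $W^w$ is a rescaled localized score, and $\widehat\Sigma_x=n^{-1}\sum_{t=1}^nX_{t-1}X_{t-1}^\top w(X_{t-1})$ is an average of localized functions.
\end{exa}

\subsection{Estimation of the means}
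Let $G=(G_1,\dots,G_d)$, $\theta=\E G(X_0)$ and $\widehat\theta=n^{-1}\sum_{t=1}^nG(X_{t-1})$. Throughout, $\kappa\in(0,1)$ is fixed.

\begin{thm}\label{thmest}
\begin{itemize}
\item[(i)] We have $\E|\widehat\theta-\theta|_\infty\lesssim\sqrt{\tau(\log p)^2/n}$. Conversely, let $n$ be large, $p\ge n^4$ and $\tau\ge1$. There are $G_j\in\G$ and a matrix $A$ with $\|A\|_\infty\le e^{-1/\tau}$ such that
\[
\inf_{\widetilde\theta}\sup\E|\widetilde\theta-\theta|_\infty\gtrsim\min\big\{1,\sqrt{\tau(\log p)^2/n}\big\}.
\]
The infimum is over all estimators, and the supremum is over symmetric innovation laws with $\E\eps_{0j}^2\le1$.
\item[(ii)] If the $G_j$ are localized and $\max_j\E G_j(X_0)^2\ge\kappa$, then $\E|\widehat\theta-\theta|_\infty\lesssim\log n\,\sqrt{\tau\log p/n}$.
\end{itemize}
\end{thm}
Thus the minimax rate is slower than for independent data by the factor $\sqrt{\tau\log p}$, even if $A$ is known.

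\subsection{Simultaneous inference}
Let $\Sigma=\Cov(W)$ and $Z\sim N(0,\Sigma)$.

\medskip\noindent\textbf{Assumption (N).} The variances $\Sigma_{jj}$ and the eigenvalues of the correlation matrix of $W$ are at least $\kappa$.

\begin{thm}\label{thmup}
Under (N),
\[
\varrho(W,Z)\lesssim(\log n)^2\times
\begin{cases}
\{\tau^2(\log p)^5/n\}^{1/2}&\text{(i) for means},\\
\{\tau(\log p)^4/n\}^{1/2}&\text{(ii) for scores},\\
\{\tau(\log p)^3/n\}^{1/4}&\text{(iii) for localized scores}.
\end{cases}
\]
In (ii) and (iii) the same bounds hold for $\E\varrho(\widehat Z,Z)$, where, conditionally on the sample, $\widehat Z\sim N(0,\widehat\Sigma)$ with
\[
\widehat\Sigma_{jk}=\Big(\frac1n\sum_{t=1}^nh_j(\eps_t)h_k(\eps_t)\Big)\Big(\frac1n\sum_{t=1}^nG_j(X_{t-1})G_k(X_{t-1})\Big).
\]
\end{thm}
The matrix $\widehat\Sigma$ has the product form of the bootstrap covariance in \cite{LZ}. It uses the innovations, which are observed under a simple null hypothesis $A=A^0$.

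\begin{cor}\label{corLZ}
In Example \ref{LZex}, fix $\psi$. Suppose that $T\ge1$, $\|\Omega_x\|_\infty$, $\max_k|\mu_k|^{-1}$ and $1/\lambda_{\min}(\Cov W^w)$ are bounded by a fixed constant. Then, with $Z^w\sim N(0,\Cov W^w)$,
\[
\varrho(W^w,Z^w)\lesssim(\log n)^2\Big\{\frac{\tau(\log p)^3}n\Big\}^{1/4},\qquad
\E\|\widehat\Sigma_x-\Sigma_x\|_{\max}\lesssim\log n\sqrt{\frac{\tau\log p}n}.
\]
\end{cor}
In \cite{LZ} the corresponding results require $(\log p)^7\lesssim n^{1-c}$ and give the rate $\gamma\tau^2(\log p)^{3/2}/\sqrt n$. They do not assume a lower bound on $\lambda_{\min}(\Cov W^w)$. The next theorem shows that none of our three powers of $\log p$ can be lowered.

\begin{thm}\label{thmlow}
Let $n\to\infty$. In (i) and (ii), let $p=p_n\ge n^4$ and $\tau=\tau_n\ge1$ be arbitrary. The following hold for suitable models with $\gamma=1$ and symmetric innovations.
\begin{itemize}
\item[(i)] If $\tau^2(\log p)^5/n\to\infty$, there are means that satisfy (N) with $\kappa=1/2$ and have $\varrho_\infty(W,Z)\to1$.
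\item[(ii)] If $\tau(\log p)^4/n\to\infty$, there are scores that satisfy (N) with $\kappa=1/2$ and have $\varrho_\infty(W,Z)\to1$.
\item[(iii)] Let $p=\lceil\exp(n^b)\rceil$ with $1/3<b<1/2$, and let $\psi(1/2),\psi'(1/2)>0$. There are models with $\tau=T=1$ that satisfy the assumptions of Corollary \ref{corLZ} and have $\liminf\varrho_\infty(W^w,Z^w)>0$.
\end{itemize}
\end{thm}
Both smoothed Huber losses of \cite{LZ} satisfy the condition on $\psi$ in (iii).

\begin{rem}
The loss in the second row of the table is due to the tails. If the $\eps_{tj}$ are uniformly sub-exponential and $\log p\le n$, the truncation lag $m$ in the proofs can be taken of order $\tau\log n$. The exponents are then those of independent data. Higher polynomial moments do not have this effect; see Theorem \ref{student}.
\end{rem}

\begin{rem}
We do not treat singular covariances, and we do not claim that the powers of $\log n$, or the outer power $1/4$ in Theorem \ref{thmup}(iii), are optimal. Corollary \ref{corLZ} concerns the leading term of the de-biased estimator. The remainder due to the pilot and precision estimators needs separate conditions, as in \cite{LZ}.
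\end{rem}

\section{Estimation}\label{est}
Bernstein inequalities for dependent sequences include those of \cite{Ad,MPR,LZa}. For the maximum norm we have the following.

\begin{thm}\label{bern}
Assume \eqref{decay}. Let $|G|\le B$ and $|G(x)-G(y)|\le|x-y|_\infty$. For all $n\ge1$ and $x>0$,
\[
\Pp\Big(\Big|\sum_{t=1}^n\{G(X_t)-\E G(X_t)\}\Big|\ge x\Big)\le2\exp\Big\{-\frac{cx^2}{nv+\tau Bx}\Big\},\qquad
v=\tau B^2\log\Big(1+\frac{\gamma^2\tau\,\E|\eps_0|_\infty^2}{B^2}\Big),
\]
where $c$ is universal. Here $\E|\eps_0|_\infty^2\le p$.
\end{thm}

\begin{rem}
Lemma 3.1 of \cite{LZ} has $\gamma^2\tau^4B^2(\log p)^2$ in place of $v$, and $\tau^2B\log p$ in place of $\tau B$. For $B=1$ and $\gamma,\tau\le p$ we get $v\lesssim\tau\log p$, and Theorem \ref{thmest}(i) shows that this order cannot be improved. So exactly one of the two logarithms in \cite{LZ} is real. Our proof uses the projections of \cite{Wu}, as \cite{LZa,LZ} do, but only for the distant past.
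\end{rem}

For localized statistics we use an approximate form of the classical regeneration method for Markov chains (see \cite{Ad}). It needs no minorization condition. Write $X_t^{[s]}=X_t-A^{t-s}X_s$ for the process restarted from zero at time $s$.

\begin{lem}\label{cycles}
Suppose $\Pp(|X_0|_\infty\le n^2/2)\ge\kappa/2$. Put $\ell=\lceil6\tau\log n\rceil$ and $r=\lceil C_\kappa\log n\sqrt{n\tau\log p}\,\rceil$ with $C_\kappa$ large, and suppose $r\le n/8$. There are stopping times $0\le\sigma_0<\sigma_1<\cdots$ with gaps at least $\ell$, and a non-random $N\le n/\ell$, with the following properties. The segments $\zeta_i=(\eps_t:\sigma_i<t\le\sigma_{i+1})$ are i.i.d. For any localized $G_j$ and any $|h_j|\le1$, put
\[
Y_0=\sum_{t=\sigma_0+1}^{\sigma_0+\ell}\xi_t,\qquad
Y_i=\sum_{t=\sigma_i+1}^{\sigma_i+\ell}\big(h_j(\eps_t)G_j(X_{t-1}^{[\sigma_{i-1}]})\big)_{j\le d}\quad(i\ge1).
\]
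Then for $i\ge1$, $Y_i$ is a fixed function of $(\zeta_{i-1},\zeta_i)$. With probability at least $1-C/n$,
\begin{equation}\label{cyc}
n-3r\le\sigma_{N+1}\le n\qquad\text{and}\qquad\Big|\sum_{t=1}^{\sigma_{N+1}}\xi_t-\sum_{i=0}^NY_i\Big|_\infty\le3 .
\end{equation}
Consequently,
\begin{equation}\label{cyc2}
\E\Big|\sum_{t=1}^n\xi_t-\sum_{i=1}^NY_i\Big|_\infty\lesssim r .
\end{equation}
\end{lem}
A segment can last order $\tau\log p$ steps, but only its first $\ell$ steps contribute.

\section{Gaussian Approximation}\label{GA}
We use two known facts. Let $Z\sim N(0,\Sigma)$ in $\R^d$, where $\lambda_{\min}(\Sigma)$ and the diagonal entries of $\Sigma$ lie between two fixed positive constants.
\begin{itemize}
\item[(F1)] Nazarov's inequality \cite[Lemma A.1]{CCK17}. Moving all faces of a rectangle by at most $\eta$ changes its probability under $Z$ by at most $C\eta\sqrt{\log p}$. Hence
\[
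\varrho(U',Z)\le\varrho(U,Z)+C\eta\sqrt{\log p}+\Pp(|U-U'|_\infty>\eta).
\]
\item[(F2)] \cite[Theorem 2.1]{CCK23}. Let $V$ be a sum of any finite number of independent centered vectors, each bounded by $\delta_1\ge1/n$ in the maximum norm. Then
\[
\varrho(V,Z)\lesssim\log n\,\{\delta_1(\log p)^{3/2}+\|\Cov V-\Sigma\|_{\max}\log p\}.
\]
\end{itemize}
To obtain this form of (F2), assume that the right side is at most $1$. In the notation of \cite{CCK23} we then have $\Delta_1\lesssim(\delta_1\log d)^2$, and the logarithmic prefactor is $O(\log n)$.

We first extend (F2) to functions of two consecutive blocks. Conditioning on alternate blocks is an idea from \cite{BLW,Ji}, and truncation at the level $\log n$ is also used in \cite{CCKK}. We do not claim the order $n^{-1/2}$ as new: the bound for means in Theorem \ref{thmup} may also follow from \cite{PD}. We give a short proof of the form that we need.

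\begin{lem}\label{block}
Let $\zeta_0,\zeta_1,\dots$ be i.i.d., and let $Y_i=f(\zeta_{i-1},\zeta_i)\in\R^d$ be centered, with $\E e^{|Y_{ij}|/\delta}\le2$ for some $\delta\ge1/n$. Let $S=\sum_{i=1}^NY_i$ with $N\le n$. If $Z\sim N(0,\Sigma)$ for a correlation matrix $\Sigma$ with $\lambda_{\min}(\Sigma)\ge\kappa$, then
\[
\varrho(S,Z)\lesssim(\log n)^2\{\delta(\log p)^{3/2}+\|\Cov S-\Sigma\|_{\max}\log p\}.
\]
\end{lem}

The next lemma is a high-dimensional version of Anscombe's argument \cite{An}. It lets us replace a random time by a fixed one.

\begin{lem}\label{ansc}
Let $Z$ be as in Lemma \ref{block}. Suppose that $\E[e^{\lambda V_j}\mid U]\le e^{\lambda^2\Delta/2}$ for all $\lambda\in\R$ and $j\le d$. Then
\[
\varrho(U+V,Z)\le\varrho(U,Z)+C\log n\sqrt{\Delta\log p}+C/n .
\]
\end{lem}
The conditional law of $V$ is otherwise arbitrary. A union bound and (F1) would give $\sqrt\Delta\log p$, which leads only to the exponent $1/5$ for localized scores. The factor $\sqrt{\log p}$ saved here gives $1/3$.

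For the lower bounds we use independent coordinates with tails heavier than Gaussian, as in \cite{FK,CCK23}. The following lemma avoids moderate deviation expansions for dependent sums.

\begin{lem}\label{mgf}
Let $U=U_n$ be centered real variables with variances $s^2\in[1/2,1]$, and let $y=y_n\to\infty$. Suppose that
\[
\log\E e^{\sqrt yU}-ys^2/2\to\infty,\qquad \log\E e^{2\sqrt yU}\le C_0y .
\]
There is $d=d_n\to\infty$ with $d\le e^{C_1y}$, where $C_1$ depends only on $C_0$, such that a vector $W$ of $d$ independent copies of $U$ satisfies $\varrho_\infty(W,N(0,s^2I_d))\to1$.
\end{lem}

\section{Examples}\label{ex}
The first construction shows that a contractive model can store order $\tau\log p$ past symbols exactly.

\begin{lem}\label{store}
Let $p$ be large, $d,H\le p^{1/4}$ and $H\le\tau(\log p)/10$. Let $u_{tj}$, $t\in\mathbb Z$, $j\le d$, be independent symmetric variables in $\{-1,0,1\}$ whose laws do not depend on $t$. There is a model with $\|A\|_\infty\le e^{-1/\tau}$, symmetric innovations and $\eps_{tj}=u_{tj}$ for $j\le d$ that has the following property. For every $f:\{-1,0,1\}^H\to[-1,1]$ there are $G_j\in\G$ with
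\[
G_j(X_t)=f(u_{tj},\dots,u_{t-H+1,j}).
\]
Neither $A$ nor $G_j$ depends on the laws of the $u_{tj}$. Moreover, $X_t$ is a function of $u_t,\dots,u_{t-H+1}$ and of independent auxiliary variables with a fixed law.
\end{lem}

These innovations have dependent coordinates. The phenomenon also occurs for the independent Student innovations used in the simulations of \cite{LZ}.

\begin{thm}\label{student}
Fix $\nu>2$ and $b>0$, and let $p=\lceil\exp(n^b)\rceil$. Let the $\eps_{tj}$ be i.i.d.\ Student $t_\nu$ variables scaled to unit variance. There are matrices with $\|A\|_\infty\le1/6$ and $\|A\|_1\le1/2$ for which the following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] If $b>1/2$, there are $G_j\in\G$ with $\Pp(|\widehat\theta-\theta|_\infty\ge1/2)\to1$.
\item[(ii)] If $b>1/5$, there are means that satisfy (N) with $\kappa=1/3$ and have $\varrho_\infty(W,Z)\to1$.
\end{itemize}
\end{thm}

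\appendix
\section{Proofs of Results in Section \ref{main}}
In the upper bounds we may assume that $n$ is large, that $\tau\le n$, and that the asserted bound is smaller than a small constant. Put $X_{t,m}=\sum_{k<m}A^k\eps_{t-k}$ with $m=\lceil8\tau\log p\rceil$. Since $\E|\eps_0|_\infty\le\sqrt p$,
\begin{equation}\label{mapp}
\E|X_t-X_{t,m}|_\infty\le2\tau\gamma\sqrt p\,e^{-m/\tau}\le n^{-4}.
\end{equation}
If $G$ is localized, then $\E G(X_0)^2\le\Pp(|X_0|_\infty\le n^2/2)+4/n^2$. So Lemma \ref{cycles} applies in Theorems \ref{thmest}(ii) and \ref{thmup}(iii).

\begin{proof}[Proof of Theorem \ref{thmest}]
(i) The deviation in Theorem \ref{bern} is at most $2n$. Each $\widehat\theta_j-\theta_j$ is therefore sub-Gaussian with variance proxy $C\tau\log p/n$, which gives the upper bound.

For the lower bound, use Lemma \ref{store} with $d=\lfloor p^{1/4}\rfloor$, $H=\min\{n,\lfloor\tau(\log p)/10\rfloor\}$ and $f=\max_k|u_k|$. Let $\pi=1/(2H)$ and $\eta\in(0,1]$. Under $P_0$, every $|u_{ti}|$ is Bernoulli$(\pi)$. Under $P_j$, the parameter for $i=j$ is changed to $\pi(1-\eta)$. This lowers $\theta_j$ by at least $H\pi\eta(1-\pi)^{H-1}\ge\eta/4$ and leaves the other coordinates unchanged. The sample depends on $u_t$ at $n+H\le2n$ times, so
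\[
\mathrm{KL}(P_j\|P_0)\le2n\,\frac{(\pi\eta)^2}{\pi(1-\pi)}\le\frac{2n\eta^2}H .
\]
With $\eta=\min\{1,c\sqrt{H\log p/n}\}$, this is at most $(\log d)/4$. Fano's inequality for $P_1,\dots,P_d$ gives a risk of at least $c\eta$, as required.

(ii) Use Lemma \ref{cycles} with $h_j\equiv1$. The $Y_i$ are $1$-dependent and bounded by $\ell$. Hoeffding's inequality for odd and for even $i$ gives
\[
\E\Big|\sum_{i=1}^N(Y_i-\E Y_i)\Big|_\infty\lesssim\ell\sqrt{N\log p}\le\sqrt{n\ell\log p}\lesssim r .
\]
Together with \eqref{cyc2}, this yields $\E|\widehat\theta-\theta|_\infty\lesssim r/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmup}]
We apply the lemmas of Section \ref{GA} after dividing coordinate $j$ by $\sqrt{\Sigma_{jj}}\ge\sqrt\kappa$. This changes only constants.

(i), (ii) Replace $X_{t-1}$ by $X_{t-1,m}$ and recenter. By \eqref{mapp}, the change in $W$ has expected maximum norm $O(n^{-7/2})$. Each of its coordinates is $O(\sqrt n)$, so it has $L^2$ norm $O(n^{-3/2})$.

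Cut time into blocks of length $m$, and let $\zeta_i$ collect the innovations in block $i$. The contribution $Y_i$ of a full block is a fixed function of $(\zeta_{i-1},\zeta_i)$. For means, the moment condition of Lemma \ref{block} holds with $\delta=Cm/\sqrt n$. For scores, $Y_{ij}$ is a sum of $m$ bounded martingale differences, so Azuma's inequality allows $\delta=C\sqrt{m/n}$.

The last, incomplete block satisfies the same moment condition. Its coordinates have $L^2$ norm $O(\delta)$, and its maximum norm is $O(\delta\log p)$ with probability $1-O(1/n)$. So the two modifications change the covariance by $O(\delta)$ entrywise. Lemma \ref{block} and (F1) give $\varrho(W,Z)\lesssim(\log n)^2\delta(\log p)^{3/2}$, which proves both bounds.

(iii) Put $a=\tau(\log p)^3/n$ and use Lemma \ref{cycles}. The $Y_i$ are martingale differences, and each is a sum of $\ell$ martingale differences. Thus entry $(j,k)$ of $\Cov(\sum_{i=1}^NY_i)$ is twice the expectation of the sum $\sum_{i=1}^NY_i$ formed from $h_jh_k$ and the localized function $G_jG_k/2$. Applying \eqref{cyc2} to these functions gives
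\[
\Big\|\frac1n\Cov\Big(\sum_{i=1}^NY_i\Big)-\Sigma\Big\|_{\max}\lesssim\frac rn .
\]
Lemma \ref{block} with $\delta=C\sqrt{\ell/n}$ now gives $\varrho(n^{-1/2}\sum_{i=1}^NY_i,Z)\lesssim(\log n)^3\sqrt a$.

Define the stopping time $\sigma=\min\{n,\max(\sigma_{N+1},n-3r)\}$, and put $U=n^{-1/2}\sum_{t=1}^{\sigma}\xi_t$. By \eqref{cyc} and Azuma's inequality for $Y_0$, the vector $U$ is within $C\sqrt{\ell\log p/n}$ of $n^{-1/2}\sum_{i=1}^NY_i$ with probability $1-O(1/n)$. By (F1), $\varrho(U,Z)\lesssim(\log n)^3\sqrt a$.

Given $\F_\sigma$, the remainder $W-U$ is a sum of at most $3r$ martingale differences bounded by $n^{-1/2}$. Lemma \ref{ansc} applies with $\Delta\asymp r/n\asymp\log n\sqrt{\tau\log p/n}$, and
\[
\varrho(W,Z)\lesssim(\log n)^3\sqrt a+(\log n)^{3/2}a^{1/4}.
\]
This implies the claim, since we may assume $a^{1/4}\log n\le1$.

For the bootstrap, note that $\Sigma_{jk}=\E[h_jh_k(\eps_0)]\,\E[G_jG_k(X_0)]$. Apply Hoeffding's inequality to the first factor and Theorem \ref{thmest} to the second. Having $d^2\le p^4$ functions affects only constants. We find that $\E\|\widehat\Sigma-\Sigma\|_{\max}$ obeys the bound of Theorem \ref{thmest}(i) for scores, and that of Theorem \ref{thmest}(ii) for localized scores. The matrix $\widehat\Sigma$ is positive semidefinite by the Schur product theorem. The Gaussian comparison inequality \cite[Lemma 2.1]{CCK23} gives $\varrho(\widehat Z,Z)\lesssim\log n\log p\,(\|\widehat\Sigma-\Sigma\|_{\max}+1/n)$, which completes the proof.
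\end{proof}

\begin{proof}[Proof of Corollary \ref{corLZ}]
After the rescaling in Example \ref{LZex}, the score has variances at most $1$ and smallest eigenvalue bounded below. So (N) holds, and Theorem \ref{thmup}(iii) applies. Since $(\Sigma_x)_{jj}\ge1/\|\Omega_x\|_\infty$, Theorem \ref{thmest}(ii) applies as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmlow}(i)]
For a small constant $c_0\le1/20$, put
\[
y=\min\{c_0\log p,\,n^{1/3}\},\qquad H=\big\lfloor\min\{\tau(\log p)/10,\sqrt{n/y}\}\big\rfloor,\qquad\lambda=\sqrt{y/n},\qquad z=\lambda H .
\]
Then $H\gtrsim y\to\infty$ and $z\le1$. Also $(yz)^2=H^2y^3/n\to\infty$. Indeed, if $y=n^{1/3}$ this follows from $H\gtrsim y$, and otherwise $H^2y^3/n\gtrsim\min\{\tau^2(\log p)^5/n,\,y^2\}$.

Let $|u_t|$ be i.i.d.\ Bernoulli$(\pi)$ with $\pi=H^{-2}$. Put $F_t=\max_{0\le k<H}|u_{t-k}|$ and $S=\sum_{t=1}^n(F_t-\E F_t)$. For $|k|<H$,
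\[
\Cov(F_0,F_k)=(1-\pi)^{H+|k|}-(1-\pi)^{2H}\in\big[(1-3/H)(H-|k|)\pi,\ (H-|k|)\pi\big],
\]
and the other covariances vanish. Hence $s^2=\Var(S)/n\le1$ and $s^2\to1$. Sums over consecutive blocks of length $H$ are $1$-dependent, are bounded by $H$, and have variance at most $H$. Since $\lambda H\le1$, treating odd and even blocks separately gives $\log\E e^{2\lambda S}\le Cy$ with $C$ universal.

Let $Q$ change the parameter of the $n+H-1$ variables $|u_t|$ on which $S$ depends to $\pi'=\pi e^z$. Then
\begin{align*}
\lambda\E_QS&=n\lambda\{(1-\pi)^H-(1-\pi')^H\}\ge n\pi z(e^z-1)(1-3/H),\\
\mathrm{KL}(Q\|\Pp)&\le(n+H)\{\pi'z-(\pi'-\pi)+(\pi'-\pi)^2/(1-\pi)\}.
\end{align*}
We have $\log\E e^{\lambda S}\ge\lambda\E_QS-\mathrm{KL}(Q\|\Pp)$ and $n\pi z^2=y$. Therefore
\[
\log\E e^{\lambda S}\ge n\pi(e^z-1-z)-Cy\Big(\frac1H+\frac Hn\Big)\ge\frac y2+\frac{yz}6-O(1).
\]
So Lemma \ref{mgf} applies to $S/\sqrt n$, and $d\le e^{C_1y}\le p^{1/4}$ if $c_0$ is small. Lemma \ref{store} realizes the $d$ independent copies as a mean in a VAR model.
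\end{proof}

\begin{proof}[Proof of Theorem \ref{thmlow}(ii)]
Put $y=\min\{c_0\log p,\sqrt n\}$ and $\lambda=\sqrt{y/n}$. Let $H$ be the largest odd integer not exceeding $\min\{\tau(\log p)/10,\,n/y\}$. Then $\lambda^2H\le1$ and $H=o(n)$. Also $Hy^3/n\to\infty$: this is clear if $y=\sqrt n$, and otherwise $Hy^3/n\gtrsim\min\{\tau(\log p)^4/n,\,y^2\}$.

Let $u_t$ be independent fair signs, and put
\[
g_t=\tfrac12+\tfrac12\one\{u_{t-1}+\dots+u_{t-H}>0\},\qquad S=\sum_{t=1}^nu_tg_t .
\]
Then $\Var(S)/n=5/8$, and $\log\E e^{2\lambda S}\le2y$ by Azuma's argument. Define $Q$ by $dQ/d\Pp=\exp(\lambda S-\sum_t\log\cosh\lambda g_t)$. By Jensen's inequality,
\[
\log\E e^{\lambda S}\ge\sum_{t=1}^n\E_Q\log\cosh\lambda g_t\ge\frac{\lambda^2}2\sum_{t=1}^n\E_Qg_t^2-\frac{n\lambda^4}{12}.
\]
Under $Q$, the conditional mean of $u_t$ given the past is $\tanh\lambda g_t\ge\lambda/3$ for $1\le t\le n$. So these signs can be coupled to dominate i.i.d.\ signs with mean $\lambda/3$. For $H$ i.i.d.\ signs with mean $\beta\le1/(3\sqrt H)$, the probability of a positive sum has derivative
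\[
\frac H2\binom{H-1}{(H-1)/2}2^{-(H-1)}(1-\beta^2)^{(H-1)/2}\gtrsim\sqrt H
\]
in $\beta$. Since $g_t$ is increasing in the signs, $\E_Qg_t^2\ge5/8+c\lambda\sqrt H\,\one\{t>H\}$. Hence
\[
\log\E e^{\lambda S}-\frac{5y}{16}\ge c\sqrt{Hy^3/n}-\frac{y^2}{12n}\to\infty .
\]
Apply Lemmas \ref{mgf} and \ref{store} as before, taking $h_j(\eps)$ to be $\eps_j$ clipped to $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmlow}(iii)]
Put $K=\lfloor\sqrt p\rfloor$ and $H=\lfloor\log_9K\rfloor\asymp\log p$. Let $A$ be diagonal, with its last $K$ diagonal entries equal to $1/3$ and the others zero. Start from $\eps_{tj}=\eta_{tj}/2$, where the $\eta_{tj}$ are independent fair signs. At each time, independently and with probability $1/H$, let a \emph{shock} multiply a uniformly chosen one of the last $K$ coordinates by $3^H$. Then $\E\eps_{tj}^2\le1/2$.

\emph{The weights.} Write $w_t=w(X_t)$, which depends only on the last $K$ coordinates. Let $I_t$ be the indicator that there is no shock at times $t-H-1,\dots,t$. If $I_t=1$, then $|X_t|_\infty\le3/4+1/12$, so $w_t=1$. If the latest shock has age $k\le H+1$, then $|X_t|_\infty\ge3^{H-k}/4-3/4$, so $w_t\lesssim3^{k-H}$. Hence
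\[
w_t^2\ge I_t,\qquad \E(w_t-I_t)\lesssim1/H,\qquad\text{and}\qquad \E I_t,\ \E w_t,\ \E w_t^2\to e^{-1}.
\]
Let $V=\sum_{t=0}^{n-1}w_t^2$. The covariances of $(I_t)$ are nonnegative and are bounded below at lags up to $H/2$, so $\Var(\sum_tI_t)\gtrsim nH$. The covariances of $(w_t^2-I_t)$ are $O(1/H)$ at every lag. At lags $k>2H+2$ they are $O(3^{H-k})$, because $w^2$ is $6$-Lipschitz and $|X_0|_\infty\le3^H$. Thus $\Var\sum_t(w_t^2-I_t)\lesssim n$, and $\Var V\gtrsim nH$. Theorem \ref{bern} gives $\E(V-\E V)^4\lesssim(nH)^2$. By H\"older's inequality and the Paley--Zygmund inequality for $(V-\E V)_+$,
\begin{equation}\label{PZ}
\Pp(V\ge\E V+c\sqrt{nH})\ge c .
\end{equation}

\emph{The Gaussian maximum.} The laws of $\eps_t$ and $X_t$ are invariant under sign changes of single coordinates. So $\Sigma_x$ and $\Cov W^w$ are diagonal, and entry $(k,j)$ of $W^w$ has variance
\[
D_{kj}=\frac{\E\psi(\eps_{0k})^2}{\mu_k^2}\cdot\frac{\E[X_{0j}^2w_0^2]}{(\E[X_{0j}^2w_0])^2}.
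\]
The first factor tends to $\{\psi(1/2)/\psi'(1/2)\}^2$ uniformly in $k$. Conditioning on the shocks gives
\[
\E I_0/4\le\E[X_{0j}^2w_0^2]\le\E[X_{0j}^2w_0]\le1,
\]
so the assumptions of Corollary \ref{corLZ} hold. For $k,j\le p-K$, the $D_{kj}$ have a common value $D_0$, whose second factor is $4\E w_0^2/(\E w_0)^2\to4e$. The other entries number at most $2p^{3/2}$. Their second factor is at most $4/\E I_0$, so they have $D_{kj}\le(1+o(1))D_0$. With $x_0=2\sqrt{D_0\log p}$, a union bound gives $\Pp(|Z^w|_\infty>x_0)\to0$.

\emph{The true maximum.} Condition on the last $K$ coordinates, on the event in \eqref{PZ}. Let $p'=\lfloor(p-K)/2\rfloor$. For $k\le p'<j\le2p'$,
\[
W^w_{kj}=\sqrt{D_0/\E V}\,\sum_{t=1}^nw_{t-1}\eta_{tk}\eta_{t-1,j}.
\]
These variables are conditionally pairwise independent. Such an entry exceeds $x_0$ whenever $V^{-1/2}\sum_tw_{t-1}\eta_{tk}\eta_{t-1,j}>x_1$, where $x_1^2=4(1-c'\sqrt{H/n})\log p$ for a small $c'>0$.

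We use Feller's theorem \cite{Fe} in the following form. If $\sum_ta_t^2=1$, $x\ge1$ and $x^2\max_t|a_t|\to0$, then $\Pp(\sum_ta_t\eta_t>x)/\bar\Phi(x)\to1$ for independent fair signs $\eta_t$. It applies because $V\gtrsim n$ and $b<1/2$. The conditional expected number of entries above $x_0$ is therefore at least
\[
cp^2\bar\Phi(x_1)\gtrsim(\log p)^{-1/2}\exp\big\{c\sqrt{(\log p)^3/n}\big\},
\]
which diverges because $b>1/3$. By Chebyshev's inequality, some entry exceeds $x_0$ with conditional probability tending to one. Now \eqref{PZ} completes the proof.
\end{proof}

\section{Proofs of Results in Section \ref{est}}
\begin{proof}[Proof of Theorem \ref{bern}]
Put $s^2=\gamma^2\tau\E|\eps_0|_\infty^2/B^2$. Let $m=\lceil\tau\log s\rceil$ if $s>1$, and $m=0$ otherwise. Put $a=s^2e^{-2m/\tau}/\tau$. Then $mB^2\lesssim v$ and $a\tau^2B^2\le\tau B^2\min\{s^2,1\}\lesssim v$. Write the centered sum as $S_1+S_2$, where
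\[
S_1=\sum_{t=1}^n\{G(X_t)-\E[G(X_t)\mid\F_{t-m}]\}.
\]
If $m=0$, then $S_1=0$. Otherwise the terms of $S_1$ in each residue class modulo $m$ are martingale differences bounded by $2B$. There are $m'=\min\{m,n\}$ nonempty classes, each with at most $2n/m'$ terms. The inequalities of H\"older and Azuma give $\log\E e^{\lambda S_1}\le4\lambda^2B^2nm$.

Let $P_j=\E[\,\cdot\mid\F_j]-\E[\,\cdot\mid\F_{j-1}]$. Then $S_2=\sum_{j\le n}D_j$, with martingale differences $D_j=\sum_{1\le t\le n,\ t\ge j+m}P_jG(X_t)$. If $\eps_j'$ is an independent copy of $\eps_j$, then
\[
|P_jG(X_{j+m+k})|\le\E\big[\min\{2B,\ \gamma e^{-(m+k)/\tau}|\eps_j-\eps_j'|_\infty\}\ \big|\ \eps_j\big].
\]
The right side is independent of $\F_{j-1}$. For an integer $q\ge2$, the bound $\min\{2B,x\}^q\le(2B)^{q-2}x^2$ shows that its $L^q$ norm is at most $b_k=2Ba^{1/q}e^{-2k/(q\tau)}$. Note that $\sum_{k\ge0}b_k\le2Bq\tau a^{1/q}$.

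Set $b_k=0$ for $k<0$. By Minkowski's inequality, $\E[|D_j|^q\mid\F_{j-1}]$ is at most the constant $(\sum_{t=1}^nb_{t-j-m})^q$. These constants satisfy
\[
\sum_j\Big(\sum_{t=1}^nb_{t-j-m}\Big)^q\le n\Big(\sum_kb_k\Big)^q\le na\,q!\,(2eB\tau)^q .
\]
Expand the conditional moment generating functions, and use Fatou's lemma for the infinite sum. For $|\lambda|\le1/(4eB\tau)$ this gives
\[
\log\E e^{\lambda S_2}\le na\sum_{q\ge2}(2eB\tau|\lambda|)^q\lesssim nv\lambda^2 .
\]
The Cauchy--Schwarz inequality and Chernoff's bound finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cycles}]
Let $m$ be as in \eqref{mapp}. Put $K=\lceil12\kappa^{-1}\log n\rceil$ and $H=\ell+Km$. If $C_\kappa$ is large, then $r$ exceeds a large multiple of $\sqrt{nH\log n}$, and $r\le n/8$ implies $H\le r/4$.

Let $\sigma_0$ be the first $t\ge0$ with $|X_t|_\infty\le n^2$, capped at $H$. Let $\sigma_{i+1}$ be the first $t\ge\sigma_i+\ell$ with $|X_t^{[\sigma_i]}|_\infty\le n^2$, capped at $\sigma_i+H$. The rule for $\sigma_{i+1}-\sigma_i$ uses only the innovations after $\sigma_i$, so the segments $\zeta_i$ are i.i.d. The variables $X_{t-1}^{[\sigma_{i-1}]}$ and $\eps_t$ that appear in $Y_i$ are determined by $(\zeta_{i-1},\zeta_i)$.

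Let $\mathcal E$ be the event that, for every $0\le t\le2n$, one of the times $t,t+m,\dots,t+(K-1)m$ has $|X|_\infty\le n^2-1$. The vectors $X_{t+km,m}$, $0\le k<K$, are independent. By \eqref{mapp}, each has norm at most $n^2/2+1$ with probability at least $\kappa/4$. Thus
\[
\Pp(\mathcal E^c)\le(2n+1)\{(1-\kappa/4)^K+Kn^{-4}\}\lesssim1/n .
\]
On $\mathcal E$ we have $|X_{\sigma_0}|_\infty\le n^2$. Suppose that $\sigma_i\le n$ and $|X_{\sigma_i}|_\infty\le n^2+1$. Then
\begin{equation}\label{forget}
|X_t-X_t^{[\sigma_i]}|_\infty\le\gamma e^{-\ell/\tau}(n^2+1)\le n^{-2}\qquad\text{for all }t\ge\sigma_i+\ell .
\end{equation}
So, on $\mathcal E$, the cap is not reached and $|X_{\sigma_{i+1}}|_\infty\le n^2+1$. By induction, \eqref{forget} holds on $\mathcal E$ whenever $\sigma_i\le n$.

Let $L\in[\ell,H]$ be the mean length of a segment, and put $N=\lfloor(n-2r)/L\rfloor$. The variable $\sigma_{N+1}-\sigma_1$ is a sum of $N$ independent terms bounded by $H$. Its mean lies in $[n-2r-H,\,n-2r]$, and its variance is at most $NHL\le nH$. By Bernstein's inequality it is within $r/2$ of its mean with probability $1-O(1/n)$. Since $\sigma_1\le2H$, the first part of \eqref{cyc} follows.

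Now work on both events, and let $0\le t<\sigma_{N+1}$. If $t$ lies in none of the intervals $[\sigma_i,\sigma_i+\ell)$, then $|X_t|_\infty>n^2-1$, so $|\xi_{t+1}|_\infty\le2/n$ by localization. If $t\in[\sigma_i,\sigma_i+\ell)$ with $i\ge1$, then replacing $X_t$ by $X_t^{[\sigma_{i-1}]}$ costs at most $n^{-2}$, by \eqref{forget}. This proves the second part of \eqref{cyc}. Finally, both sums in \eqref{cyc2} are bounded by $n$, and under \eqref{cyc} they differ by at most $3r+\ell+3$.
\end{proof}

\section{Proofs of Results in Section \ref{GA}}
\begin{proof}[Proof of Lemma \ref{block}]
Put $\Delta=\|\Cov S-\Sigma\|_{\max}$ and $\delta_1=4\delta\log n$. We may assume that $\Delta\le1$ and $\delta_1(\log p)^{3/2}\le1$.

\emph{Truncation.} Clip each $Y_{ij}$ at $\pm2\delta\log n$ and recenter. The overshoot $O_{ij}=(|Y_{ij}|-2\delta\log n)_+$ satisfies $\Pp(O_{ij}>x)\le2n^{-2}e^{-x/\delta}$. Hence $\E e^{O_{ij}/(2\delta)}\le1+2n^{-2}$ and $(\E O_{ij}^2)^{1/2}\le2\delta/n$. Sum over odd and even $i$ separately. The change in $S$ has maximum norm $O(\delta\log p)$ with probability $1-O(1/n)$, and its coordinates have $L^2$ norm $O(\delta)$. By (F1), it suffices to treat $|Y_i|_\infty\le\delta_1$, with $\Delta$ increased by $O(\delta)$. At a further cost $O(\delta_1)$ in the norm and in $\Delta$, we take $N$ even.

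\emph{Conditioning.} Write the Hoeffding decomposition $f(x,y)=f_1(x)+f_2(y)+f_{12}(x,y)$, where $f_{12}$ has mean zero in each argument. Put $g=f_1+f_2$. Up to a vector bounded by $2\delta_1$, the sum $S$ equals $S'=U+V$, where
\[
U=\sum_{i\text{ odd}}U_i,\qquad U_i=g(\zeta_i)+f_{12}(\zeta_{i-1},\zeta_i)+f_{12}(\zeta_i,\zeta_{i+1}),\qquad V=\sum_{i\text{ even}}g(\zeta_i),
\]
and $1\le i\le N$. Let $\Gamma_1=N\Cov g$ and $\Gamma_2=N\Cov f_{12}$. By orthogonality, $\Cov U=\Gamma_1/2+\Gamma_2$ and $\Cov V=\Gamma_1/2$. Also $\|\Gamma_1+\Gamma_2-\Sigma\|_{\max}\lesssim\Delta+\delta_1$. The matrix $\Sigma_1=(\Sigma+\Gamma_2)/2$ has smallest eigenvalue at least $\kappa/2$ and a bounded diagonal. Moreover,
\[
\|\Cov U-\Sigma_1\|_{\max}+\|\Sigma_1+\Cov V-\Sigma\|_{\max}\lesssim\Delta+\delta_1 .
\]
Let $\mathcal H=\sigma(\zeta_0,\zeta_2,\dots)$. Given $\mathcal H$, the $U_i$ are independent, centered and bounded by $8\delta_1$. The variables $\E[U_{ij}U_{ik}\mid\mathcal H]$ are independent within each residue class of $i$ modulo $4$, and they are bounded by $64\delta_1^2$. Their second moments sum to at most $64\delta_1^2\Var(\sum_iU_{ij})\lesssim\delta_1^2$. Bernstein's inequality gives
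\[
\E\|\Cov(U\mid\mathcal H)-\Cov U\|_{\max}\lesssim\delta_1\sqrt{\log p}+\delta_1^2\log p .
\]
Let $Z_1\sim N(0,\Sigma_1)$ be independent of the $\zeta_i$. Since $V$ is $\mathcal H$-measurable, applying (F2) conditionally gives
\[
\varrho(S',Z_1+V)\lesssim\log n\,\{\delta_1(\log p)^{3/2}+\Delta\log p\}.
\]

\emph{The even blocks.} The vector $Z_1$ is the weak limit of $M^{-1/2}\sum_{i\le M}\Sigma_1^{1/2}\eta_i$, where the $\eta_i$ are independent vectors of independent fair signs. These summands are bounded by $\delta_1$ for large $M$. Apply (F2) to this sum plus $V$, and let $M\to\infty$, noting that $Z_1+V$ has a density. This bounds $\varrho(Z_1+V,Z)$ by the same quantity. An application of (F1) takes us back to $S$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ansc}]
Let $R=\prod_j[a_j,b_j]$. Enlarge it by $\eta=\sqrt{2\Delta\log n}$ on all sides to get $R^\eta$. If $U\notin R^\eta$ and $U+V\in R$, then a coordinate of $V$ determined by $U$ has moved by more than $\eta$ in a direction determined by $U$. This has conditional probability at most $1/n$. By (F1),
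\[
\Pp(U+V\in R)\le\Pp(Z\in R)+\varrho(U,Z)+C\sqrt{\Delta\log n\log p}+1/n .
\]

For the other direction, put $\beta=\Delta^{-1/2}$, $K=2\log n$ and
\[
\Psi(x)=\sum_j\{e^{\beta(x_j-b_j)}+e^{\beta(a_j-x_j)}\}.
\]
Since $\Psi\ge1$ outside $R$, Markov's inequality and the concavity of $1-e^{-Kx}$ give
\[
\Pp(U+V\notin R\mid U)\le\min\{1,\sqrt e\,\Psi(U)\}\le1-e^{-K\Psi(U)}+1/n .
\]
Now $e^{-K\Psi(x)}$ is the probability that each of the $2d$ terms of $K\Psi(x)$ lies below its own independent standard exponential variable. So it is a mixture of indicators of rectangles. Therefore
\[
\Pp(U+V\in R)\ge\E e^{-K\Psi(Z)}-\varrho(U,Z)-\frac1n\ge\Pp(Z\in R)-K\,\E[\Psi(Z)\one_R(Z)]-\varrho(U,Z)-\frac1n .
\]

It remains to bound the last expectation. Put $z_0=\sqrt{8\log p}$ and $\beta'=\beta\sqrt\kappa$. We may assume $\beta'\ge2z_0$, since otherwise the lemma is trivial. We claim that a standard normal variable $g$ satisfies, for all $z$,
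\begin{equation}\label{haz}
\E[e^{\beta'(g-z)}\one\{g\le z\}]\le\frac{2(1+z_0)}{\beta'}\,\bar\Phi(z)+p^{-4}.
\end{equation}
For $z\le z_0$, use $\phi(z-x)\le\phi(z)e^{z_0x}$ for $x\ge0$, together with $\phi(z)\le(1+z_0)\bar\Phi(z)$. For $z>z_0$, the left side is at most $\E e^{z_0(g-z_0)}=p^{-4}$.

Write $Z=Z'+\sqrt\kappa\,Z''$, with $Z''$ standard normal and independent of $Z'$. Given $Z'$, the coordinates of $Z$ are independent. Let $q_j=\Pp(Z_j\notin[a_j,b_j]\mid Z')$. Applying \eqref{haz} to both faces in each coordinate gives
\[
\E[\Psi(Z)\one_R(Z)\mid Z']\le C\sqrt{\Delta\log p}\,\sum_jq_j\prod_{k\ne j}(1-q_k)+2dp^{-4}.
\]
The sum is the conditional probability that exactly one coordinate lies outside its interval, so it is at most $1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mgf}]
Put $u=\sqrt y$, $K=e^{-ys^2/2}\E e^{uU}\to\infty$ and $x_0=(C_0+1)u$. We have $\E e^{uU}=\int_{\R}ue^{ux}\Pp(U>x)\,dx$. Since $\Pp(U>x)\le e^{C_0y-2ux}$, the range $x>x_0$ contributes at most $1$. Compare with the same formula for $N(0,s^2)$. It shows that some $x\le x_0$ satisfies
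\[
\Pp(U>x)\ge(K-1)q,\qquad\text{where } q=\bar\Phi(x/s).
\]
Then $e^{-C_1y}\le q\le1/(K-1)$, and $x>0$ for large $n$. Take $d=\lceil1/(q\sqrt K)\rceil$. We get $d\to\infty$, $d\le1/q$, $d\,\Pp(U>x)\to\infty$ and $dq\to0$. So $\Pp(|W|_\infty>x)\to1$, while the Gaussian probability tends to $0$.
\end{proof}

\section{Proofs of Results in Section \ref{ex}}
\begin{proof}[Proof of Lemma \ref{store}]
Put $K=\lfloor p^{1/4}\rfloor$. Besides the first $d$ coordinates, use coordinates labelled $(j,k,i)$, with $j\le d$, $0\le k<H$ and $i\le K$. There are at most $p^{3/4}$ of these. Let $J_t$ be i.i.d.\ uniform on $\{1,\dots,K\}$ and independent of the $u_{tj}$. Set $\eps_{t,(j,0,i)}=\sqrt K\,u_{tj}\one\{J_t=i\}$, and set all remaining innovations to zero. The innovation vector is symmetric, with variances at most $1$. The only nonzero entries of $A$ are $A_{(j,k,i),(j,k-1,i)}=e^{-1/\tau}$.

At time $t$, the block $(j,k,\cdot)$ has one entry equal to $e^{-k/\tau}\sqrt K\,u_{t-k,j}$, and its other entries are zero. For large $p$ we have $e^{-k/\tau}\sqrt K\ge p^{-1/10}\sqrt K\ge4$. So the maximum plus the minimum of the block, divided by $e^{-k/\tau}\sqrt K$, is a $\frac12$-Lipschitz function of $X_t$ that equals $u_{t-k,j}$. Any $f$ as in the statement is $2$-Lipschitz on $\{-1,0,1\}^H$. Extend it to a $2$-Lipschitz map $\R^H\to[-1,1]$ by McShane's formula and clipping, and compose.
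\end{proof}

\begin{proof}[Proof of Theorem \ref{student}]
Constants may depend on $\nu$. Put $K=\lfloor\sqrt p\rfloor$ and $H_0=\lfloor c_1\log p\rfloor$, with $c_1$ small. A \emph{channel} consists of $2K$ root coordinates $i$, whose rows of $A$ are zero, and three chains attached to each root. The chain coordinates are $(i,a,k)$, with $a\le3$ and $1\le k\le H_0$. Each receives its predecessor with coefficient $1/6$, and the predecessor of $(i,a,1)$ is the root $i$. This gives the stated norm bounds, and there is room for $p^{1/4}$ independent channels.

Let
\[
M_t=\max_{i\le K}\eps_{ti}-\max_{K<i\le2K}\eps_{ti},\qquad \eta_t=\operatorname{sign}M_t .
\]
The $\eta_t$ are independent fair signs. The density of a maximum of $K$ innovations is at most $CKx^{-\nu-1}e^{-cKx^{-\nu}}\lesssim K^{-1/\nu}$ for $x\ge1$, and it is exponentially small for $x<1$. Hence
\[
\Pp(|M_t|\le K^{5/(6\nu)})\lesssim K^{-1/(6\nu)} .
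\]
Next,
\[
X_{t,(i,a,k)}=6^{-k}\eps_{t-k,i}+\sum_{l<k}6^{-l}\eps_{t-l,(i,a,k-l)} .
\]
The three noise sums are independent, and each has tail $O(x^{-\nu})$. So their median has tail $O(x^{-2\nu})$. With probability $1-O(K^{-1/3})$, all $2K$ medians at depth $k$ are at most $K^{2/(3\nu)}$ in absolute value.

Let $\chi_k(x)$ be the value of
\[
\tfrac12\Big\{\max_{i\le K}\operatorname{med}_ax_{(i,a,k)}-\max_{K<i\le2K}\operatorname{med}_ax_{(i,a,k)}\Big\}
\]
clipped to $[-1,1]$. This function is $1$-Lipschitz. If $c_1$ is small, then $6^{H_0}\le K^{1/(6\nu)}/4$, and the two estimates above give $\Pp(\chi_k(X_t)\ne\eta_{t-k})\lesssim p^{-c_2}$ for some $c_2>0$.

A function of signs with values in $[-1,1]$ is $1$-Lipschitz, and it has an extension with the same bounds. So any such function of the last $H\le H_0$ signs of several channels is computed by a member of $\G$, unless one of the $\chi_k$ fails. If $H$ is a power of two, then $2\log_2H$ channels suffice to produce i.i.d.\ Bernoulli variables with parameter $H^{-1}$ or $H^{-2}$.

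Use disjoint channels for $d\le p^{c_3}$ statistics, with $c_3$ small. These statistics are independent. Since $n=p^{o(1)}$, they coincide with their error-free versions at all $n$ times, except with probability $p^{-c}$. The means and variances of the normalized sums differ from the error-free ones by $O(n^2p^{-c})$. This is smaller than every power of $1/n$, so by (F1) it does not affect the conclusions.

(i) Take $H\asymp\log p$ and $d=\lfloor p^{c_3}\rfloor$. Let each statistic be the maximum of the last $H$ Bernoulli$(1/H)$ variables. Then $\theta_j\to1-e^{-1}>1/2$. An error-free sample mean vanishes with probability $(1-1/H)^{n+H-1}$, which is $p^{-o(1)}$ because $b>1/2$. So one of the $d$ sample means vanishes with probability tending to one.

(ii) Repeat the proof of Theorem \ref{thmlow}(i), with $H$ the largest power of two not exceeding $\min\{H_0,\sqrt{n/y}\}$, and with $c_0$ so small that $d\le p^{c_3}$. That proof used only $H\gtrsim y$, $\lambda H\le1$ and $H^2y^3/n\to\infty$. All three hold for $b>1/5$.
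\end{proof}

\end{document}
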